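# Optimal convergence rate of the static method in plane yield design

Claude

*Autonomous unpublished manuscript*

**Abstract** The static method of yield design is considered for a plane polygonal body made of several materials, with supports, cuts and piecewise polynomial loads. Spaces of piecewise polynomial stress fields are constructed from the geometry alone. With $N$ unknowns they give a rigorous lower bound whose error is $O(1/N)$, up to a logarithmic factor. The strength criteria must satisfy Slater's hypothesis and be isotropic or strongly convex. It is also assumed that there is a collapse stress with bounded deviator, and that the tractions at each vertex can be carried with a margin. No smoothness of the collapse stress or mechanism is required. The exponent is optimal among all spaces chosen independently of the loading, whereas elements of fixed degree on quasi-uniform meshes can be limited to $N^{-1/2}$. For arbitrary convex criteria, the other assumptions give the rate $N^{-1/2}$ up to a logarithmic factor.

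**Key words** yield design, limit analysis, static method, Slater's hypothesis, rate of convergence, hp finite elements

## 1 Introduction

The static problem of yield design for a plane body $\Omega$ is

$$f^*=\sup f(\lambda,\sigma),\qquad \sigma-\lambda\sigma^0\ \text{is a self-stress},\qquad \sigma(x)\in K(x)\ \text{a.e.},\tag{1}$$

where $\sigma^0$ balances a reference load, $K(x)$ is the convex strength domain and $f$ is linear. Restricting $\sigma$ to a space of dimension $N$ gives a lower bound of $f^*$.

Turgeman and Guessab (2001) showed how a Slater point removes the inequality constraints from such a discrete problem. They could assess the resulting bound only by comparing it with a kinematic computation. The question studied here is how accurate a static bound with $N$ unknowns can be guaranteed to be.

The usual discretizations are piecewise affine (Lysmer 1970; Sloan 1988; see Bleyer and Hassen 2020). They have been combined with adaptive meshes (Ciria *et al.* 2008) and extended to any degree (Makrodimopoulos 2020). Convergence theorems exist for mixed and kinematic schemes (Christiansen 1996; Haslinger *et al.* 2016). Computations on notched bars suggest an error proportional to the mesh size, that is to $N^{-1/2}$ (Andersen *et al.* 1998). We know of no published a priori rate for the static bound that is free of smoothness assumptions. Interpolation theory does not supply one, because collapse stresses have fans and discontinuities at unknown places.

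The main result is that these singularities need not be located. Under assumptions A1–A4 of Sect. 2, the lower bounds $f_n$ obtained from explicit spaces $\Sigma_n$ of dimension $N$ satisfy

$$0\le f^*-f_n\le C\,(\log N)^{22}\,N^{-1}.\tag{2}$$

This is second order in the equivalent mesh size $N^{-1/2}$. Material interfaces, supports, cuts and corners of the yield surface are allowed. The assumptions are Slater's hypothesis, a collapse stress with bounded deviator, a margin at the vertices, and isotropy or strong convexity of each criterion. It is also shown that no spaces chosen independently of the loading improve the exponent.

The proof smooths a collapse field over a length of order $t$, at a cost of nearly $t^2$. Near an edge, the length in the normal direction shrinks with the distance to that edge. The errors of order $t$ are absorbed by the margin that averaging creates in the strength condition. The remaining violation is removed by the contraction towards the Slater point used by Turgeman and Guessab.

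Several ideas come from elsewhere. The absorption is analogous to the Sobolev estimates for plastic stresses (Bensoussan and Frehse 1993; Frehse and Málek 1999; Babadjian *et al.* 2024). We also use hole filling (Widman 1971), mollifiers of variable radius (see Hintermüller *et al.* 2020), geometric meshes (Guo and Babuška 1986), partitions of unity (Melenk and Babuška 1996), and the trace argument for widths (see Pinkus 1985).

## 2 Elimination of the vertex singularities

The body $\Omega$ is a bounded connected open polygon with a fixed conforming triangulation, to which the words *triangle*, *edge* and *vertex* refer. Holes and cuts along edges are allowed. The two lips of a cut count as distinct edges, and a vertex counts once for each sector of $\Omega$ that it bounds. The distances to the edges and to the vertices are denoted by $d(x)$ and $r(x)$.

Each boundary edge is either a traction edge or a support. A self-stress is a symmetric field $\tau\in L^2$ with $\int_\Omega\tau:\varepsilon(v)=0$ for all $v\in H^1$ vanishing on the supports. On each triangle $T$, the field $\sigma^0$ is polynomial and $K(x)$ is a fixed closed convex set $K_T$. The objective is

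$$f(\lambda,\sigma)=a\lambda+\int_\Omega\sigma:\varepsilon(v_0),$$

where $v_0$ is continuous in $\Omega$, Lipschitz on each triangle and $C^3$ on each boundary edge. The case $a=1$, $v_0=0$ gives the extreme load factor. The case $a=0$, $\sigma^0=0$ gives the power needed to impose the velocity $v_0$ on the supports.

We write $\sigma^D$ for the trace-free part of $\sigma$, and $\pi$ for the support function of $K_T$. The assumptions are the following.

**A1** (Slater's hypothesis): $0$ is interior to every $K_T$.

**A2**: problem (1) has a solution $(\lambda^*,\sigma^*)$ with $|\sigma^{*D}|\le M$.

**A3**: at each vertex $z$ there is a *fan*, that is one tensor in the interior of $K_T$ for each triangle $T$ at $z$, with the following property. Its difference from the values $\lambda^*\sigma^0|_T(z)$ has continuous tractions across the interior edges at $z$, and zero tractions on the traction edges at $z$.

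**A4**: each $K_T$ is isotropic (invariant under rotations) or strongly convex. The latter means that each unit tensor $E$ has a $\sigma_E$ with $\pi(E)-E:\sigma\ge c|\sigma-\sigma_E|^2$ on $K_T$, with $c>0$ independent of $E$.

The bound in A2 is automatic for von Mises, Tresca and all bounded criteria. For a Coulomb material it is a restriction. By A1, the zero fan satisfies A3 wherever no traction is applied. Ellipsoidal criteria are strongly convex.

Throughout, $n$ is a large integer and

$$t=1/n,\qquad k=\lceil(\log n)^2\rceil,\qquad d_0=e^{-5k}.$$

The constants $C,c>0$ may depend on the data, $M$, $\lambda^*$, $\|\sigma^*\|_{L^1}$ and the fans, but not on $n$. We fix an even cutoff $\chi$ of Gevrey class 2 with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$.

Three standard facts will be used.

*Contraction.* By A1, every $K_T$ contains a ball of radius $\varrho_0$ about 0. Hence

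$$\operatorname{dist}(\sigma,K)\le\delta\quad\Longrightarrow\quad \sigma/(1+\delta/\varrho_0)\in K.\tag{3}$$

*Airy functions.* Rotate all tensors through a right angle, which preserves A1, A2 and A4. A self-stress is then locally a Hessian $\nabla^2u$, where $u$ is defined up to an affine function and $\nabla u$ is constant along each traction edge.

Call $\psi\in H^2(\Omega)$ a *correction* if it is $C^1$ up to the boundary and $\nabla\psi=0$ on the traction edges. Its Hessian is a self-stress. By integration by parts, adding this Hessian changes $f$ by

$$\int_{\partial\Omega}\nabla\psi\cdot g\,ds,\tag{4}$$

where $g$ is the rotated tangential derivative of $v_0$, which is $C^2$ on each edge.

*Control of the pressure.* On a bounded Lipschitz domain, a distribution $p$ with $\nabla p\in W^{-1,4}$ lies in $L^4$, and $\|p-\bar p\|_{L^4}\le C\|\nabla p\|_{W^{-1,4}}$, where $\bar p$ is its mean (Amrouche and Girault 1994). Apply this to $p=\Delta u/2$, for which $\nabla p=\operatorname{div}(\nabla^2u)^D$, and then use Morrey's inequality.

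Let $U$ be a disc, a triangle, or a sector at a vertex, of diameter $\varrho$; a slit disc is treated as a union of overlapping half discs. If $|(\nabla^2u)^D|\le C$ on $U$, there are a number $P$ and an affine function $l$ such that $\tilde u=u-l-P|x|^2/2$ satisfies

$$\frac1{|U|}\int_U|\nabla^2\tilde u|^4\le C,\qquad|\nabla\tilde u|\le C\varrho,\qquad|\tilde u|\le C\varrho^2 .\tag{5}$$

We now modify $\sigma^*$ near a vertex $z$, taken as the origin. Let $q_z$ be the piecewise quadratic Airy function, homogeneous of degree 2, of the difference in A3. Put $\hat\sigma=\lambda^*\sigma^0+\nabla^2q_z$.

Choose $R,m>0$ so small that the sectors $r<R$ are disjoint and that $K(x)$ contains the ball of radius $m$ about $\hat\sigma(x)$ in each of them. Write $\sigma^*=\hat\sigma+\nabla^2u$, with $u(0)=0$ and $\nabla u(0)=0$. Apply (5) to the sectors of radii $2^{-j}R$ and interpolate the numbers $P$ linearly in $\log r$. This gives a function $P(r)$ with

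$$|u-Pr^2/2|\le Cr^2,\quad|\nabla u-Px|\le Cr,\quad|rP'|\le C,\quad|P|\le C(1+|\log r|).\tag{6}$$

Let $\mathcal J=\{0\}$ if $z$ lies on a traction edge. Otherwise let $\mathcal J$ be the set of $s$ for which $sI$ belongs to the recession cone of every $K_T$ at $z$. Then $P$ stays within a bounded distance of $\mathcal J$:

- On a traction edge $\nabla u=0$, so (6) bounds $P$.
- If $\pm I$ is not a recession direction of $K_T$, then $\pm\operatorname{tr}\sigma$ is bounded above on $K_T\cap\{|\sigma^D|\le M\}$. By (5), so is $\pm P$.

We replace $P$ by its projection on $\mathcal J$, which preserves (6).

For a small $\alpha>0$, mollify $\min\{1,t^2(e^{\alpha(s-2)}-1)^+\}$ at unit scale in the variable $s=\log(R/r)$. The result is a nonincreasing function $\omega(r)$. It vanishes near $R$, equals 1 for $r\le e^{-k}$ when $n$ is large, and satisfies

$$r|\omega'|+r^2|\omega''|\le C\alpha(\omega+t^2),\qquad\omega\le t^2(R/r)^\alpha,$$

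with $C$ independent of $\alpha$. Put

$$Q(r)=-\int_r^R\omega'(\varrho)P(\varrho)\,d\varrho\in\mathcal J,\qquad u_1=(1-\omega)u+Qr^2/2 .$$

Differentiation gives

$$\nabla^2u_1=(1-\omega)\nabla^2u+QI-\omega'(\nabla u-Px)\otimes e_r-\nabla\big[\omega'(u-Pr^2/2)e_r\big].$$

By (6), the last two terms are at most $C\alpha(\omega+t^2)$ in norm. Fix $\alpha\le1/2$ with $C\alpha\le m$. The new stress is $(1-\omega)\sigma^*+\omega\hat\sigma+QI$ plus an error of at most $m(\omega+t^2)$. It therefore lies within $mt^2$ of $K$.

The function $u_1-u$ is a correction, and

$$|\nabla(u_1-u)|\le C(\omega+t^2)\,r(1+|\log r|)\le Ct^2 .$$

For $r\le e^{-k}$ we have $u_1=Q(0)r^2/2$, with $|Q(0)|\le Ck$.

Do this at every vertex and apply (3), with a contraction factor $\vartheta=1-O(t^2)$. Set

$$\tilde\phi=\vartheta\sum_z\chi\big(4|x-z|/R\big)\big(q_z+Q_z(0)|x-z|^2/2\big),\qquad\tilde\sigma=\vartheta\lambda^*\sigma^0+\nabla^2\tilde\phi .$$

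Then $\tilde\phi$ is a correction, and the $C^2$ norm of $\tilde\sigma$ on each triangle is at most $Ck$. In view of (4), we have proved:

**Proposition 1.** *Under A1–A3, problem (1) has a feasible pair $(\vartheta\lambda^*,\sigma)$ with $f\ge f^*-Ct^2$, $|\sigma^D|\le C$ and $\|\sigma\|_{L^1}\le C$. It can be written $\sigma=\tilde\sigma+\nabla^2\phi$, where the local Airy function $\phi$ is affine in each sector $r\le e^{-k}$.*

Apply (5) to $\phi+\tilde\phi$ along a chain of discs of geometrically increasing radii. For any disc $B$ of radius $\varrho$ contained in a triangle, this gives

$$\frac1{|B|}\int_B|\nabla^2\phi|+\varrho^{-2}\inf_{l\ \text{affine}}\sup_B|\phi-l|\le C(k+|\log\varrho|).\tag{7}$$

After subtracting an affine function on each triangle, we also have $|\phi|+|\nabla\phi|\le Ck$.

## 3 Smoothing under the strength conditions

A function $F$ is called *regular of size $S$ with lengths $(l_1,l_2)$* at a point if

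$$|\partial_1^i\partial_2^jF|\le S\,C^{i+j}\big((i+j)!\big)^2\,l_1^{-i}l_2^{-j}\qquad\text{for all }i,j\ge0.$$

After rescaling, these are bounds in the Gevrey class 2. Such bounds are preserved by products and compositions (Rodino 1993).

For each edge, choose coordinates in which it is $[0,L]\times\{0\}$, and put $b(x_1)=\gamma x_1(L-x_1)$. Its *lens* is the region $|x_2|\le b(x_1)$, and its *half lens* is $|x_2|\le b(x_1)/2$.

Fix $\gamma$ so small that the regions $|x_2|\le3b(x_1)$ meet only at vertices and that $d=|x_2|$ in them. Then $b$ is comparable to $r$ in a lens, and $d$ is comparable to $r$ outside the half lenses.

Put $\delta=k^3t^2$ if A4 holds, and $\delta=kt$ otherwise.

**Proposition 2.** *Under A1–A3 there is a correction $\phi_3-\phi$, changing $f$ by at most $Ckt^2$, such that:*

1. *$\operatorname{dist}(\tilde\sigma+\nabla^2\phi_3,K)\le C\delta$ in $\Omega$;*
2. *$\phi_3$ is affine in each sector $r\le e^{-k}/3$;*
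3. *on each triangle, up to its edges, $\phi_3$ is regular of size $Ck$. The lengths are $(tr,\,t(|x_2|+d_0))$ in the lenses and $(tr,tr)$ outside the half lenses.*

*Proof.* All the operations below commute with the addition of affine functions. They are therefore well defined on local Airy functions.

*Step 1: isotropic smoothing.* In a triangle, let $\ell_1,\ell_2,\ell_3$ be the distances to the lines of its sides, and put $D=(\sum\ell_i^{-1})^{-1}$. Then $d/3\le D\le d$. Moreover $|\partial^\beta D|\le C^{|\beta|+1}|\beta|!\,d^{1-|\beta|}$, since $D$ extends holomorphically to complex balls of radius $d/2$.

Let $\eta(z)=c\exp(-1/(1-|z|^2))$ be the standard probability density on the unit disc. Let $\zeta$ have the same support and satisfy $\nabla\zeta=-z\eta$. For $0<s\le1/4$, define

$$\phi^s(x)=\int\phi(x_z)\,\eta(z)\,dz,\qquad x_z=x+sD(x)z .$$

This operation leaves the values of $\phi$ and $\nabla\phi$ on the edges unchanged. With $H=\nabla^2\phi$ and $F=I+s\,z\otimes\nabla D$, differentiation and one integration by parts give

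$$\nabla^2\phi^s=\int F^TH(x_z)F\,\eta\,dz+s^2D\,\nabla^2D\int\operatorname{tr}H(x_z)\,\zeta\,dz.\tag{8}$$

Put $s_j=2^jt$ for $0\le j\le J$, where $1/8<s_J\le1/4$. Thus $J\le C\sqrt k$. Define

$$\phi_1=\sum_j\mu_j\phi^{s_j},\qquad H_1=\nabla^2\phi_1,$$

with weights $\mu_j$ proportional to $4^{-j}$ and of sum 1. Take $x_z$ as the integration variable in (8), so that derivatives fall on the kernels. By (7), $H_1$ is regular of size $C(k+|\log d|)$ with lengths $(td,td)$.

Fix $x$ with $d(x)\ge d_0/4$, and a unit tensor $E$ with $\pi(E)\le C_0k$. The constant $C_0$ is specified in Step 2. Introduce

$$G=\pi(E)-E:\sigma\ge0,\qquad G_j=\int G(x_z)\,\eta\,dz,\qquad W_j=\max_{a,\ \kappa\in\{\eta,\zeta\}}\Big|E\int H(x_z)\,\partial_a\kappa\,dz\Big|,$$

where $s=s_j$ in $x_z$. The product with $E$ in $W_j$ is a matrix product. By (7), both $G_j$ and $W_j$ are at most $Ck$.

We have $E:F^THF=E:H+2s\,z\cdot HE\nabla D+O(s^2|H|)$, and the average of $\tilde\sigma(x_z)$ is $\tilde\sigma(x)+O(ks^2)$. Hence (8) gives

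$$E:(\tilde\sigma+\nabla^2\phi^{s_j})\le\pi(E)-G_j+Cs_jW_j+Cks_j^2.\tag{9}$$

The kernel in (8) is the mollifier of radius $sD$ plus a term of relative size $s$, and $|\nabla(sD)|\le Cs$. Differentiating it gives

$$s_jd\,|E\,\nabla(\nabla^2\phi^{s_j})|\le CW_j+Cks_j.\tag{10}$$

The central estimate is that, under A4,

$$W_j\le C\sum_{i=j}^J2^{j-i}\sqrt{kG_i}+CkJs_j.\tag{11}$$

To prove it, use the principal axes of $E$, with eigenvalues $E_1,E_2$. The array $\Theta_{abc}=\int H_{bc}(x_z)\,\partial_a\kappa\,dz$ is symmetric in all three indices, because $H$ is a Hessian. Replacing $H$ by $\sigma$ changes it by $O(ks_j)$. There are two cases.

(a) Suppose that $K_T$ is strongly convex, or that it is isotropic and $|E^D|\ge1/2$. Then $G\ge c(\sigma_{12}-\beta)^2$ for some constant $\beta$. In the first case this follows from the definition. In the second, compare $\sigma$ with its rotation into the axes of $E$:

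$$G\ge|E^D||\sigma^D|-E^D:\sigma^D\ge|E^D|\,\sigma_{12}^2/|\sigma^D|\ge c\,\sigma_{12}^2 .$$

Now $\partial_a\kappa$ has zero mean and $|\partial_a\kappa|^2\le C\eta$. The Cauchy–Schwarz inequality and (7) give

$$\Big|\int\sigma_{12}(x_z)\,\partial_a\kappa\Big|\le C\sqrt{G_j},\qquad\Big|\int G(x_z)\,\partial_a\kappa\Big|\le C\sqrt{kG_j}.$$

Up to $O(ks_j)$, the first inequality bounds $\Theta_{112}$ and $\Theta_{122}$. The second bounds $E_1\Theta_{111}+E_2\Theta_{122}$ and $E_1\Theta_{112}+E_2\Theta_{222}$. Every product $E_b\Theta_{abc}$ is therefore at most $C\sqrt{kG_j}+Cks_j$, which implies (11).

(b) Suppose that $|E^D|<1/2$. Then $\mathcal L=E:\nabla^2$ is elliptic, uniformly in $E$. If $j\ge J-2$, (11) follows from $W_j\le Ck$. Otherwise put $R_j=2^{J-j-1}$.

Subtract a quadratic polynomial from $z\mapsto(s_jD(x))^{-2}\phi(x_z)$. By (7), this can be done so that the remainder $\Phi$ satisfies

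$$\mathcal L\Phi=-G(x_z)+O(ks_j|z|),\qquad|\Phi|\le CkR_j^2\qquad\text{for }|z|\le R_j.$$

Let $U$ be the convolution of $\partial_{abc}\kappa$ with the logarithmic fundamental solution of $\mathcal L$. Then $|U|\le C(1+|z|)^{-3}$ and $|\nabla U|\le C(1+|z|)^{-4}$. With $\chi_j=\chi(2|z|/R_j)$, integration by parts gives

$$\Theta_{abc}=\int\Phi\,\chi_j\,\mathcal LU=\int\chi_j\,U\,\mathcal L\Phi+O(k/R_j).$$

The integral of $G(x_z)$ over $|z|\le2^{i-j-1}$ is at most $C4^{i-j}G_i$. Summing over dyadic annuli, we obtain

$$|\Theta_{abc}|\le C\sum_{i=j}^J2^{j-i}G_i+CkJs_j.$$

Since $G_i\le Ck$, this proves (11).

Put $\bar G=\sum\mu_jG_j$. Summing (11) and using the Cauchy–Schwarz inequality gives

$$\sum_j\mu_js_jW_j\le CtJ\sqrt k\sum_i2^{-i}\sqrt{G_i}+CkJ^2t^2\le C\sqrt{\delta\bar G}+C\delta .$$

Without A4, the same sum is at most $Ckt=C\delta$, because $W_j\le Ck$.

Now add the inequalities (9) with weights $\mu_j$, and the inequalities (10) with weights $\Lambda\mu_jt^2/s_j\le\Lambda\mu_js_j$. The term $-\bar G$ absorbs $\sqrt{\delta\bar G}$. For every fixed $\Lambda>0$ it follows that

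$$E:(\tilde\sigma+H_1)+\Lambda t^2d\,|E\,\nabla H_1|\le\pi(E)+C_\Lambda\delta\qquad\text{where }d\ge d_0/4.\tag{12}$$

*Step 2: smoothing along the edges.* Define a vector field near each edge by

$$\xi=\chi(x_2/b)\,(b,\;b'x_2),\qquad0<x_1<L,$$

and put $\xi=0$ elsewhere. It satisfies

$$|\xi|\le Cr,\qquad|\nabla^2\xi|\le C/r,\qquad\nabla\xi=\beta I+B,\quad|\beta|\le C,\quad|B|\le Cd/r.\tag{13}$$

In a lens one takes $\beta=b'$, and the only entry of $B$ is $b''x_2$. Elsewhere $d$ is comparable to $r$, and one takes $\beta=0$.

Let $\eta_1,\zeta_1$ be the one-dimensional analogues of $\eta,\zeta$, so that $0\le\zeta_1\le\eta_1$. Define

$$\phi_2(x)=\int\phi_1(x_z)\,\eta_1(z)\,dz,\qquad\text{where now }x_z=x+tz\,\xi(x).$$

The map $x\mapsto x_z$ preserves each triangle and each edge, and changes $d$ and $r$ by factors $1+O(t)$. Hence $\phi_2-\phi$ is a correction, and $\phi_2$ is affine for $r\le e^{-k}/2$. With $F=I+tz\nabla\xi$,

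$$\nabla^2\phi_2=\int F^TH_1(x_z)F\,\eta_1\,dz+t^2\sum_a\nabla^2\xi_a\int\big(H_1(x_z)\xi\big)_a\,\zeta_1\,dz.\tag{14}$$

Let $d(x)\ge d_0/2$. By (14), $|\tilde\sigma+\nabla^2\phi_2|\le C_0k$ for some constant $C_0$, which is the one used in Step 1. Tensors $E$ with $\pi(E)>C_0k$ thus impose no condition.

For the others, use (13), (14) and the identity $\int zH_1(x_z)\eta_1=t\int(\xi(x)\cdot\nabla)H_1(x_z)\,\zeta_1$. They give

$$E:\nabla^2\phi_2\le\int E:H_1(x_z)\,(1+2t\beta z)\,\eta_1\,dz+Ct^2\int\big(d\,|E\,\nabla H_1|\big)(x_z)\,\eta_1\,dz+Ckt^2 .$$

The weight $(1+2t\beta z)\eta_1$ is a probability density, and it is at least $\eta_1/2$. The corresponding average of $\tilde\sigma(x_z)$ is $\tilde\sigma(x)+O(kt^2)$. So (12), with $\Lambda=2C$, yields

$$\operatorname{dist}(\tilde\sigma+\nabla^2\phi_2,K)\le C\delta\qquad\text{where }d\ge d_0/2.\tag{15}$$

On an edge, put $X_z(x_1)=x_1+tzb(x_1)$. Then

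$$\nabla\phi_2(x_1,0)=\int X_z'(x_1)\,\nabla\phi(X_z(x_1),0)\,\eta_1\,dz.$$

Change variables by $X_z$ in (4). Since $\int g\circ X_z^{-1}\,\eta_1\,dz=g+O(t^2)$, the objective changes by $O(kt^2)$.

Outside the half lenses, $\phi_2$ is regular of size $Ck$ with lengths $(tr,tr)$, by composition. In a lens, take $y=X_z(x_1)$ as the integration variable, and put $\theta=1+(y-x_1)b'(x_1)/b(x_1)$. Then

$$\phi_2(x_1,x_2)=\int\phi_1(y,\theta x_2)\,\eta_1\Big(\frac{y-x_1}{tb(x_1)}\Big)\frac{dy}{tb(x_1)}.$$

Derivatives now reach $\phi_1$ only through its second argument. After rescaling $x_1$ by $tr$ and $x_2$ by $t|x_2|$, that argument has bounded analytic variation on the scale $t|x_2|$. Consequently:

- $w=\partial_2^2\phi_2$ is regular of size $C(k+|\log|x_2||)$ with lengths $(tr,t|x_2|)$;
- $\phi_2(x_1,0)$ and $\partial_2\phi_2(x_1,0)$ are regular of size $Ck$ with length $tr$.

*Step 3: the layers along the edges.* Consider one side $x_2>0$ of an edge, and put $d_1=e^{-2k}$. For $x_1$ at distance at least $e^{-k}/4$ from the ends, the strip $0<x_2<2d_1$ lies in the half lens. Define there

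$$p=\chi(x_2/d_0)\big(w(x_1,d_0)-w(x_1,x_2)\big),\qquad A=\int_0^{x_2}(x_2-y)\,p(x_1,y)\,dy,$$

$$\phi_3=\phi_2+\chi(x_2/d_1)\,A.$$

Put $\phi_3=\phi_2$ elsewhere. The function $A$ vanishes when $x_1$ is within $e^{-k}/3$ of an end, and $A=\nabla A=0$ on the edge. Thus $\phi_3-\phi_2$ is a correction that does not change $f$, and assertion 2 holds.

In the strip, $(tr)^{-1}\le Ce^{2k}$. For $i\le2$ we therefore have

$$\int_0^{2d_0}\big(|\partial_1^iw|+|\partial_1^ip|\big)\,dx_2\le Ckd_0e^{4k}=Cke^{-k}.$$

It follows that

$$\nabla^2\phi_3=\nabla^2\phi_2+p\,e_2\otimes e_2+O(ke^{-k}).$$

It also follows that $\partial_1^2\phi_2$ and $\partial_1\partial_2\phi_2$ vary by $O(ke^{-k})$ across the layer $0<x_2<2d_0$, as does $\tilde\sigma$.

In that layer, $\tilde\sigma+\nabla^2\phi_3$ is therefore within $O(ke^{-k})$ of a convex combination of the values of $\tilde\sigma+\nabla^2\phi_2$ at $(x_1,d_0)$ and at $(x_1,x_2)$. The second value has weight zero when $x_2\le d_0$. Assertion 1 follows from (15).

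Finally, $w+p$ is regular of size $Ck$ with lengths $(tr,t(x_2+d_0))$, since it does not depend on $x_2$ for $x_2\le d_0$. We have

$$\phi_3=\phi_2(x_1,0)+x_2\,\partial_2\phi_2(x_1,0)+\int_0^{x_2}(x_2-y)(w+p)\,dy-\big(1-\chi(x_2/d_1)\big)A,$$

and $A$ is affine in $x_2$ on the support of the last term. This gives assertion 3. ∎

## 4 Rate of convergence of the lower bound

For each edge $e$, let $\ell_e$ be the signed distance to its line. Put $h=t/k^2$, and cut $\Omega$ by all the lines

$$\ell_e=y_i,\qquad y_i=d_0\sinh(ih),\quad i\in\mathbb Z .$$

Let $\Sigma_n$ be the space of stress fields that are polynomial of degree at most $2k$ on each resulting cell. It depends only on the triangulation and on $n$.

At most $Ck/h=Cnk^3$ lines meet $\Omega$, so there are at most $Cn^2k^6$ cells. Hence

$$cn\le N:=\dim\Sigma_n\le Cn^2k^8.\tag{16}$$

Let $f_n$ be the value of (1) with $\sigma$ restricted to $\Sigma_n$. Equilibrium is exact, and the strength condition is imposed at every point, which amounts to one convex inequality per cell. Thus $f_n\le f^*$.

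**Proposition 3.** *Under A1–A4, for all large $n$,*

$$0\le f^*-f_n\le C(\log N)^{22}N^{-1}.$$

*Under A1–A3 alone, that is for arbitrary convex criteria,*

$$0\le f^*-f_n\le C(\log N)^{10}N^{-1/2}.$$

*Proof.* Put $\Psi=\tilde\phi+\phi_3$. It has the regularity stated in Proposition 2, and it is piecewise quadratic for $r\le e^{-k}/3$.

Let $B_i$ be the $C^1$ piecewise cubic function that equals 1 at $y_i$, vanishes at the other knots, and has zero slope at all knots. For $\mathbf i=(i_e)$, the products $\psi_{\mathbf i}=\prod_eB_{i_e}(\ell_e)$ form a partition of unity with bounded overlap. Their derivatives of order $j\le2$ are at most $C(hd_0)^{-j}$.

The set $O_{\mathbf i}=\{\psi_{\mathbf i}>0\}$ is open and convex. Any two of its points satisfy

$$|\ell_e(x)-\ell_e(x')|\le Ch\big(|\ell_e(x)|+d_0\big)\ \text{ for all }e,\qquad|x-x'|\le Ch\big(r(x)+d_0\big).\tag{17}$$

The second inequality follows from the first, applied to two nonparallel edges at the vertex nearest to $x$.

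If $O_{\mathbf i}$ contains a point with $r\le e^{-k}/4$, then $\Psi$ is polynomial on its intersection with each triangle. In that case put $R_{\mathbf i}=0$.

Otherwise $O_{\mathbf i}$ meets at most one edge, the two lips of a cut being counted together. Choose $x_{\mathbf i}\in O_{\mathbf i}\cap\overline\Omega$, on that edge if there is one. On each triangle $T$ meeting $O_{\mathbf i}$, let $R_{\mathbf i}$ be the Taylor polynomial of degree $k$ of $\Psi|_T$ at $x_{\mathbf i}$, minus $\Psi$.

Along the edge, the value and normal derivative of this polynomial are Taylor polynomials of those of $\Psi$. So $R_{\mathbf i}$ is $C^1$ across an interior edge, and it vanishes with its gradient on a traction edge. Hence $\psi=\sum\psi_{\mathbf i}R_{\mathbf i}$ is a correction.

The function $\Psi+\psi$ is polynomial of degree at most $k+C$ on each cell. For large $n$, therefore,

$$\sigma_n:=\vartheta\lambda^*\sigma^0+\nabla^2(\Psi+\psi)\in\Sigma_n .$$

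By (17), the coordinate increments in $O_{\mathbf i}$ are at most $Ch/t=Ck^{-2}$ times the lengths of regularity. For $|\beta|\le2$ and $m=k+1-|\beta|$, Taylor's formula gives

$$|\partial^\beta R_{\mathbf i}|\le C^k\,\frac{((k+1)!)^2}{m!}\,k^{-2m}(td_0)^{-2}\le C^kk^{-k},$$

where $C$ has been enlarged, since $(td_0)^{-1}\le e^{6k}$. The factors $(hd_0)^{-j}$ are absorbed in the same way. Thus $|\nabla\psi|+|\nabla^2\psi|\le C^kk^{-k}\le t^2$ for large $n$.

By Propositions 1 and 2 and by (4), $\sigma_n$ lies within $C\delta$ of $K$, and its objective value differs from $f^*$ by at most $C\delta$. The contraction (3) produces a feasible field of $\Sigma_n$. Hence $f^*-f_n\le C\delta$.

By (16), $k\le C(\log N)^2$ and $t^2\le Ck^8/N$. Substituting these in $\delta=k^3t^2$ and in $\delta=kt$ gives the two estimates. ∎

The optimality of $\sigma^*$ was not used in the construction. Any feasible field with bounded deviator whose load satisfies A3 is matched at the same rate. This applies in particular to Coulomb materials, whether or not A2 holds.

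## 5 Optimality of the rate

In this section the material is von Mises in plane strain, $K=\{|\sigma^D|\le1\}$. We take $a=0$ and $\sigma^0=0$, and tensors are no longer rotated.

Let $\Omega=(-1,1)^2$, with the whole boundary supported. For a unit vector $\nu$ and $|\beta|\le1/2$, impose a quadratic bending velocity $v_0$ with

$$\varepsilon(v_0)=(x\cdot\nu-\beta)E_\nu,\qquad E_\nu=(\nu^\perp\otimes\nu^\perp-\nu\otimes\nu)/\sqrt2 .$$

The self-stress $\sigma^*_{\nu,\beta}=\sqrt2\,\operatorname{sgn}(x\cdot\nu-\beta)\,\nu^\perp\otimes\nu^\perp$ maximizes the integrand of $f$ at every point, so it is optimal. Assumptions A1–A4 hold, and (2) is uniform in $(\nu,\beta)$.

**Proposition 4.** *There is $c>0$ with the following property. For every space $V\subset L^2$ of stress fields of dimension $N\ge1$, the static bound $f_V$ obtained from $V$ satisfies $f^*-f_V\ge c/N$ for some $(\nu,\beta)$.*

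*Proof.* Suppose that $f^*-f_V<\epsilon$ for all $(\nu,\beta)$. For each pair there is then a feasible $\sigma\in V$ with

$$\int_\Omega|x\cdot\nu-\beta|\,|\sigma^D-\sigma^{*D}_{\nu,\beta}|^2\le2\epsilon .$$

Splitting the integral at $|x\cdot\nu-\beta|=\sqrt\epsilon$ gives $\|\sigma^D-\sigma^{*D}_{\nu,\beta}\|_{L^2}^2\le C\sqrt\epsilon$.

Put $\varrho=C_1\sqrt\epsilon$, with $C_1$ large. We may assume that $\varrho\le1/4$, since otherwise $\epsilon\ge c$. For $|\beta|\le1/4$, the second difference of $\sigma^{*D}_{\nu,\beta}$ in $\beta$, with step $\varrho$, is

$$U_{\nu,\beta}=2E_\nu\,\theta\big((x\cdot\nu-\beta)/\varrho\big),\qquad\theta=1_{(-1,0)}-1_{(0,1)}.$$

Its squared norm is at least $c\varrho$. Its squared distance to the space $V^D$ of deviators of $V$ is at most $C\sqrt\epsilon$. If $C_1$ is large enough, an orthonormal basis $(u_i)$ of $V^D$ therefore satisfies

$$\sum_i\langle u_i,U_{\nu,\beta}\rangle^2\ge c\varrho/2 .$$

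Extend each $u_i$ by zero. Plancherel's theorem in $\beta$, the bound $|\hat\theta(s)|^2\le C|s|$ and polar coordinates give

$$\iint\langle u_i,U_{\nu,\beta}\rangle^2\,d\beta\,d\nu\le C\iint\varrho^2|\hat\theta(\varrho s)|^2|\hat u_i(s\nu)|^2\,ds\,d\nu\le C\varrho^3 .$$

Summing over $i$ yields $c\varrho\le CN\varrho^3$, that is $\epsilon\ge c/N$. ∎

The next statement shows that the gain over the usual discretizations is real.

**Proposition 5.** *There is a problem satisfying A1–A4 for which stress fields of any fixed degree, on shape-regular quasi-uniform triangulations, have an error of at least $cN^{-1/2}$.*

*Proof.* Let $\Omega=(-1,1)\times(0,1)$, with $(0,1)\times\{0\}$ traction free and the rest of the boundary supported. In polar coordinates $(r,\theta)$, take Prandtl's field:

$$\sigma^*=-\sqrt2\,e_1\otimes e_1\qquad(\theta<\pi/4),$$

$$\sigma^*_{r\theta}=1/\sqrt2,\qquad\sigma^*_{rr}=\sigma^*_{\theta\theta}=-1/\sqrt2-\sqrt2\,(\theta-\pi/4)\qquad(\theta>\pi/4).$$

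Let $m\ge0$ be smooth, supported in $(\pi/4,\pi)$ and equal to 1 on $[\pi/3,2\pi/3]$. The velocity $v(\theta)=\int_0^\theta m\,e_r\,d\theta'$ has $\varepsilon(v)=m\,\sigma^{*D}/(\sqrt2\,r)$. Put $v_0=v+\chi(4r)(v(\pi)-v)$, which is Lipschitz and equals $v$ on the supports.

Feasible fields belong to $L^4$ by (5). Moreover, $v-v_0$ is a limit in $W^{1,4/3}$ of Lipschitz fields vanishing on the supports. Every feasible $\sigma$ therefore satisfies

$$f(\sigma^*)-f(\sigma)=\int_\Omega(\sigma^*-\sigma):\varepsilon(v)\ge c\int_\Omega\frac mr\,|\sigma^D-\sigma^{*D}|^2 .$$

In particular, $\sigma^*$ is optimal.

A mesh of size $\bar h$ has an element containing a disc of radius $c\bar h$ on which $m=1$ and $r$ is comparable to $\bar h$. After scaling by $\bar h$, these discs form a compact family, and $\sigma^{*D}$ is polynomial on none of them. The last integral is thus at least $c\bar h$, and $\bar h\ge cN^{-1/2}$. ∎

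## 6 Application to the bar with cuts

Turgeman and Guessab (2001) treat a von Mises bar of shear strength $c$ in plane strain, with two symmetric cuts. Write it as $|x_1|<L_1$, $|x_2|<L_2$, cut along $x_2=0$ for $|x_1|\ge L_0$, under the end tension $\lambda c$. They obtain $\lambda^*\ge1.3790$ with 5184 elements and quote the kinematic bound $\lambda^*\le1.3894$.

Let $\Phi_0$ be the $C^1$ function equal to $L_1|x_1|-L_1^2/2$ for $|x_1|\ge L_0$ and quadratic in between. The Airy function

$$c\,\Big[\tfrac12x_1^2+\big(1-x_2^2/L_2^2\big)^2\big(\Phi_0(x_1)-\tfrac12x_1^2\big)\Big]$$

gives a piecewise polynomial field $\sigma^0$ that carries the reference load and leaves the cuts free.

Assumptions A1 and A4 are immediate. Feasible fields have bounded deviators, and $\int_\Omega\sigma=\lambda\int_\Omega\sigma^0$. By (5) they form a bounded set in $L^2$, so A2 follows from weak compactness.

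At a vertex on a loaded end, the uniform tension $\lambda^*c\,e_2\otimes e_2$ is a fan, because $\lambda^*<2$. At all the other vertices, including the tips of the cuts, the zero fan is suitable. So A3 holds, and (2) applies to this bar with no further hypothesis.

## 7 Conclusions

For plane polygonal bodies satisfying A1–A4, the static method can be made to converge at the rate $1/N$, up to logarithms, without any knowledge of the collapse state. The same spaces serve for all the admitted criteria, supports and loadings. No family of spaces chosen independently of the loading has a better exponent.

The result is asymptotic. The logarithmic powers have not been optimized, and no computation with the spaces $\Sigma_n$ is reported. The estimate (2) has not been established in three dimensions, for Coulomb collapse fields with unbounded deviator, or when a vertex carries its tractions with no margin. For criteria outside A4, it is not known whether the exponent $1/2$ can be improved.

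## References

Amrouche, C.; Girault, V. 1994: Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. *Czechoslovak Math. J.* **44**, 109–140

Andersen, K.D.; Christiansen, E.; Overton, M.L. 1998: Computing limit loads by minimizing a sum of norms. *SIAM J. Sci. Comput.* **19**, 1046–1062

Babadjian, J.-F.; Giacomini, A.; Mora, M.G. 2024: Spatial regularity for general yield criteria in dynamic and quasi-static perfect plasticity. arXiv:2411.02167

Bensoussan, A.; Frehse, J. 1993: Asymptotic behaviour of Norton–Hoff's law in plasticity theory and $H^1$ regularity. In: *Boundary value problems for partial differential equations and applications*, pp. 3–25. Paris: Masson

Bleyer, J.; Hassen, G. 2020: Automated formulation and resolution of limit analysis problems. arXiv:2005.04779

Christiansen, E. 1996: Limit analysis of collapse states. In: *Handbook of numerical analysis*, Vol. IV, pp. 193–312. Amsterdam: North-Holland

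Ciria, H.; Peraire, J.; Bonet, J. 2008: Mesh adaptive computation of upper and lower bounds in limit analysis. *Int. J. Numer. Meth. Engng.* **75**, 899–944

Frehse, J.; Málek, J. 1999: Boundary regularity results for models of elasto-perfect plasticity. *Math. Models Methods Appl. Sci.* **9**, 1307–1321

Guo, B.; Babuška, I. 1986: The h-p version of the finite element method. Part 1. *Comput. Mech.* **1**, 21–41

Haslinger, J.; Repin, S.; Sysala, S. 2016: Guaranteed and computable bounds of the limit load for variational problems with linear growth energy functionals. *Appl. Math.* **61**, 527–564

Hintermüller, M.; Papafitsoros, K.; Rautenberg, C.N. 2020: Variable step mollifiers and applications. *Integral Equations Operator Theory* **92**, 53

Lysmer, J. 1970: Limit analysis of plane problems in soil mechanics. *J. Soil Mech. Found. Div. ASCE* **96**, 1311–1334

Makrodimopoulos, A. 2020: A fundamental class of stress elements in lower bound limit analysis. *Proc. R. Soc. A* **476**

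Melenk, J.M.; Babuška, I. 1996: The partition of unity finite element method: basic theory and applications. *Comput. Methods Appl. Mech. Engrg.* **139**, 289–314

Pinkus, A. 1985: *n-Widths in approximation theory*. Berlin: Springer

Rodino, L. 1993: *Linear partial differential operators in Gevrey spaces*. Singapore: World Scientific

Sloan, S.W. 1988: Lower bound limit analysis using finite elements and linear programming. *Int. J. Numer. Anal. Meth. Geomech.* **12**, 61–77

Turgeman, S.; Guessab, B. 2001: Elimination of inequality constraints in convex optimization and application to yield design. *Struct. Multidisc. Optim.* **21**, 322–326

Widman, K.-O. 1971: Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5**, 299–308
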